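# Global Linear Convergence of Over-parametrized Online Learning on the Low-rank Manifold with Gaussian Rank-one Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Riemannian gradient descent updates an $n\times m$ model of rank $k$ from one rank-one example in $O((n+m)k)$ time and memory. Whether it finds the right model is less clear, since the manifold is neither convex nor closed, and the exact gradient method can converge to a wrong matrix of lower rank. We analyze the unmodified LORETA algorithm with a constant step size, the squared loss, and noiseless examples $\mathbf p^TM\mathbf q$ with standard Gaussian $\mathbf p,\mathbf q$. We assume that $k$ exceeds the rank of $M$ by a polylogarithmic factor, and is smaller than $n+m$ by such a factor. We prove that, with high probability, one pass over $\tilde O((n+m)k\log(1/\varepsilon))$ examples reduces the error by a factor $\varepsilon$. The bound does not depend on the condition number of $M$, and for the smallest permitted $k$ it is optimal up to logarithmic factors. The initial model may be deterministic and even orthogonal to $M$, provided that its $k$-th singular value is not too small relative to the initial error. The proof shows that gradient noise keeps the model away from lower rank, and that the spare rank then picks up many missing directions simultaneously.

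**Keywords:** low rank, Riemannian manifolds, online learning, global convergence, sample complexity

## 1. Introduction

A low-rank constraint promises two savings. A model with $(n+m)k$ parameters should be cheap to update, and it should be learnable from about $(n+m)k$ examples. The LORETA algorithm of Shalit et al. (2012) delivers the first saving. It follows each stochastic gradient step by a retraction whose cost is linear in the number of parameters. This paper asks whether the same algorithm also delivers the second.

There are reasons for doubt. The curvature of the manifold grows like the inverse of the model's smallest nonzero singular value, and gradient methods can converge to non-stationary points of lower rank (Levin et al., 2023). The guarantees we know for linear convergence of one-example updates at general rank assume a start near the solution (Jin et al., 2016; Zhang et al., 2022). Moreover, an argument that escapes from one saddle direction at a time loses powers of the rank.

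We give a positive answer for noiseless Gaussian rank-one examples and a model whose rank exceeds that of the target by a polylogarithmic factor. LORETA then converges linearly from any sufficiently well-conditioned start, at a rate determined by the number of parameters. It needs no spectral initialization, mini-batches, damping, restarts or added noise. To our knowledge this is the first guarantee for a one-example low-rank gradient method that is at once global, linear in rate, free of the condition number, and near-optimal in both dimension and rank.

Section 2 describes the algorithm and Section 3 states the result. Section 4 reduces it to a stability lemma and an escape lemma, and Section 5 proves the latter. Earlier work is discussed in Section 6. Supporting proofs are in the appendices.

## 2. Online Learning on the Low-rank Manifold

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_i$ for the $i$-th largest singular value, and $N=n+m$.

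### 2.1 The LORETA Update

Let $W\in\mathbb R^{n\times m}$ have rank $k<\min(n,m)$. Split vectors as $\mathbf p=\mathbf p_\parallel+\mathbf p_\perp$ and $\mathbf q=\mathbf q_\parallel+\mathbf q_\perp$ along its column and row spaces. The projection onto the tangent space at $W$ is the linear map
$$\mathcal P_W(\mathbf p\mathbf q^T)=\mathbf p\mathbf q^T-\mathbf p_\perp\mathbf q_\perp^T.$$
Given an ambient step $\rho\,\mathbf p\mathbf q^T$, put
$$s=\rho\,\mathbf q^TW^\dagger\mathbf p,\qquad \tilde{\mathbf p}=\left(\tfrac12-\tfrac s8\right)\mathbf p_\parallel+\left(1-\tfrac s2\right)\mathbf p_\perp,$$
and define $\tilde{\mathbf q}$ in the same way. LORETA-1 (Shalit et al., 2012, Algorithm 4) returns
$$W'=(I+\rho\,\tilde{\mathbf p}\mathbf q^TW^\dagger)\,W\,(I+\rho\,W^\dagger\mathbf p\tilde{\mathbf q}^T).\tag{1}$$
It stores two factors of $W$ and their pseudoinverses, and uses $O(Nk)$ arithmetic operations per step.

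### 2.2 The Learning Problem

The target $M\in\mathbb R^{n\times m}$ has rank at most $r$, where $r\ge1$. At step $t$ the learner receives independent standard Gaussian vectors $\mathbf p_t,\mathbf q_t$ and the label $y_t=\mathbf p_t^TM\mathbf q_t$. A gradient step of size $\eta$ on the squared loss applies (1) with
$$\rho=\eta\,(y_t-\mathbf p_t^TW_t\mathbf q_t)=\eta\,\mathbf p_t^TE_t\mathbf q_t,\qquad E_t=M-W_t.$$
We abbreviate $\mathcal P_{W_t}$ to $\mathcal P_t$.

## 3. Global Convergence

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge\max(C_0,\log N)$, let $1/\eta$ be an even integer, and put $c=\eta Nk$. Assume that*
$$c\le\lambda^{-C_0},\qquad \lambda^{C_0}r\le k\le c^4N,$$
*and let $W_0$ be any matrix of rank $k$ with*
$$\sigma_k(W_0)\ge\sqrt{c/k}\,\|M-W_0\|_F.\tag{2}$$
*Then, in the setting of Section 2 and for every $T\ge1$, with probability at least $1-\lceil\eta T\rceil\exp(-\lambda)$ all iterates up to time $T$ have rank $k$ and satisfy*
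$$\|W_t-M\|_F^2\le4\,(1-c)^{\lfloor\eta t\rfloor}\,\|W_0-M\|_F^2.$$

Taking $c$ within a factor two of $\lambda^{-C_0}$ gives the sample complexity.

**Corollary 2** *Let $\varepsilon,\delta\in(0,1/2)$ and $\lambda=C\log(N\log(1/\varepsilon)/\delta)$ for a large absolute constant $C$. Suppose that $\lambda^{C_0}r\le k\le\lambda^{-5C_0}N$, and use this step size. From any start satisfying (2), LORETA reaches $\|W_T-M\|_F\le\varepsilon\|W_0-M\|_F$ with probability at least $1-\delta$ after*
$$T=O\!\left(\lambda^{2C_0}\,Nk\,\log(1/\varepsilon)\right)$$
*noiseless Gaussian examples, using $O(Nk)$ memory.*

For $k=\lceil\lambda^{C_0}r\rceil$ this is $\tilde O(Nr\log(1/\varepsilon))$ examples. Every learner needs $\Omega(Nr)$. Indeed, for $n\ge m$, give $M$ independent Gaussian entries in its first $r$ columns and zeros elsewhere. Then $nr/2$ linear measurements leave half of its variance unexplained.

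Condition (2) involves no alignment with $M$. It holds for $\alpha$ times the zero-padded identity, one of the initializations used by Shalit et al. (2012), whenever $\alpha\ge\|M\|_F/\sqrt k$. If $M$ vanishes on the first $k$ rows and columns, the expected-gradient method started there remains a multiple of $W_0$ and never learns $M$. The stochastic method succeeds from the same point.

## 4. Analysis of One Epoch

An *epoch* consists of $1/\eta$ steps, which we number from zero. If $E_0=0$, nothing moves. Otherwise, since the update commutes with scaling $(M,W)$, we normalize so that
$$\|E_0\|_F=e,\qquad e:=\sqrt{k/c}=(\eta N)^{-1/2}.$$
We assume only that $\sigma_k(W_0)\ge1/\lambda$. For the first epoch this follows from (2).

The notation $x\lesssim y$ means $x\le\lambda^Cy$, where $C$ is absolute and **does not depend on $C_0$**. The quantities $c$, $r/k$, $k/N$ and $e^{-2}$ are at most $\lambda^{-C_0}$. We choose $C_0$ last, so that any fixed positive power of them outweighs the hidden factors. We also have $N^{-1/4}\le c$, $e^2\le N$ and $1/\eta\le N^2$.

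"With high probability" (w.h.p.) means outside an event of probability $N^{O(1)}\exp(-\lambda^2)$. Expectations of one-step quantities are conditional on the past.

**Lemma 3 (Stability)** *There are absolute constants $C_1\ge1$ and $\gamma>0$ such that w.h.p. the iterates have rank $k$ throughout the epoch, and:*

1. *$e/4\le\|E_t\|_F\le2e$, and*
$$\Big|\,\|E_t\|_F^2-e^2+2\eta\sum_{u<t}\|\mathcal P_uE_u\|_F^2\,\Big|\le\lambda^{C_1}k.$$
2. *If $t'\le t$ and $\eta\max(t-t',N)\le L\le1$, then*
$$\Big\|W_t-W_{t'}-\eta\sum_{t'\le u<t}\mathcal P_uE_u\Big\|\lesssim\sqrt L.$$
3. *$\sigma_k(W_t)\ge\gamma$ whenever $\eta t\ge1/2$.*

**Proof** See Appendix C. ■

The error therefore decreases unless the Riemannian gradient stays small. The next lemma excludes that possibility.

**Lemma 4 (Escape)** *W.h.p., for every $t_0$ with $1/2\le\eta t_0\le3/4$, there is an integer $1\le T\le1/(4\eta)$ such that*
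$$\sum_{t_0\le t<t_0+T}\|\mathcal P_tE_t\|_F^2\ge4\lambda^{C_1}k\,T.\tag{3}$$

**Proof of Theorem 1** Starting at time $1/(2\eta)$, place windows from Lemma 4 end to end until they pass $3/(4\eta)$. Their total length is at least $1/(4\eta)$. By Lemma 3, the squared error at the end of the epoch is at most
$$e^2-2\lambda^{C_1}k+\lambda^{C_1}k\le(1-c)e^2.$$
Renormalizing for the next epoch only enlarges $W$, so its $k$-th singular value is at least $\gamma\ge1/\lambda$. We can thus iterate. Within an epoch the squared error is at most $4e^2$, and each epoch fails with probability at most $\exp(-\lambda)$. ■

## 5. Escape in Many Directions at Once

This section proves Lemma 4. Many small singular values of the model are nearly equal. We follow the corresponding singular vectors, and show that their overlap with $M$ obeys a linear recursion. If the gradient stays small, this recursion expands a volume exponentially. The overlap is bounded, which gives a contradiction.

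Fix $t_0$ and renumber it as time zero, keeping the value of $e$. We stop the process if the bounds $e/4\le\|E_t\|_F\le2e$ or $\sigma_k(W_t)\ge\gamma$ fail. By Lemma 3, w.h.p. this does not happen.

### 5.1 Growth of Volume

Let $\|\Delta\|_{(j)}$ be the maximum of $\|\Delta\Pi\|_F$ over orthogonal projectors $\Pi$ of rank $j$. It is at most $\min(\|\Delta\|_F,\sqrt j\|\Delta\|)$. If $X$ has $j$ columns, then $\|\Delta X\|_F\le\|\Delta\|_{(j)}\|X\|$.

**Lemma 5** *Let $\Gamma$ be symmetric, let $\mathbf Y_0$ have $j$ orthonormal columns, and suppose that*
$$\mathbf Y_{t+1}=\mathbf Y_t+\eta(\Gamma+\Delta_t)\mathbf Y_t+\eta F_t.$$
*Put $\alpha_t=\|\Delta_t\|_{(j)}+\|F_t\|_F$, and assume $\eta(\|\Gamma\|_F+\alpha_t)\le1/2$. With $\mathcal A=\eta\sum_{t<T}(3\alpha_t+4\eta\|\Gamma\|_F^2)$,*
$$\frac j2\log(1+\|\mathbf Y_T\|^2)\ge\eta T\left(\tfrac12\operatorname{tr}(\mathbf Y_0^T\Gamma\mathbf Y_0)-2\|\Gamma\|_F\mathcal A\right)-\sqrt j\,\mathcal A.$$

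**Proof** Append the constant block $I_j$ below $\mathbf Y_t$ and pad $\Gamma$ with zeros. The recursion becomes homogeneous, with step matrices $I+\eta B_t$ satisfying $\|B_t-\Gamma\|_{(j)}\le\alpha_t$.

Interpolate linearly, giving each step duration $\eta$. The resulting path solves $\dot{\mathbf Y}=(\Gamma+\Delta)\mathbf Y$, where $\Gamma+\Delta=B_t(I+uB_t)^{-1}$ at offset $u\in[0,\eta]$. Hence
$$\|\Delta\|_{(j)}\le\alpha_t+2\eta(\|\Gamma\|_F+\alpha_t)^2,\qquad\int\|\Delta\|_{(j)}\le\mathcal A.$$
Let $\Pi$ project onto the range of $\mathbf Y$. Then $\dot\Pi$ equals $(I-\Pi)(\Gamma+\Delta)\Pi$ plus its transpose, so
$$\frac d{du}\operatorname{tr}(\Gamma\Pi)\ge2\|(I-\Pi)\Gamma\Pi\|_F^2-2\|\Gamma\|_F\|\Delta\|_{(j)}.$$
Initially $\operatorname{tr}(\Gamma\Pi)=\frac12\operatorname{tr}(\mathbf Y_0^T\Gamma\mathbf Y_0)$. Finally,
$$\frac d{du}\,\frac12\log\det(\mathbf Y^T\mathbf Y)\ge\operatorname{tr}(\Gamma\Pi)-\sqrt j\,\|\Delta\|_{(j)}.$$
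Integrating both inequalities proves the claim. ■

The perturbation may depend on the trajectory, and may be large in a few directions. This is what avoids a loss in the rank.

### 5.2 Choosing the Window

If $\|\mathcal P_0E_0\|_F^2\ge4\lambda^{C_1}k$, then (3) holds with $T=1$. Assume the opposite, and put
$$\omega=\lambda^{-C_0/24},\qquad\text{so that}\qquad c\le\omega^{24},\quad r/k\le\omega^{24}.$$

**A narrow band.** Write a compact singular value decomposition $W_0=U\Sigma V^T$. Since $\Sigma=U^TMV-U^TE_0V$, we have $\sum_{i>r}\sigma_i(W_0)^2\le\|\mathcal P_0E_0\|_F^2$. At least $k/2$ singular values therefore lie in $[\gamma,4\lambda^{C_1/2}]$.

By the pigeonhole principle, $k'=\lceil\omega^5k\rceil$ of them have reciprocals in one interval $[d_*,(1+\omega^4)d_*]$, where $1\lesssim d_*\le1/\gamma$. Collect these reciprocals in a diagonal matrix
$$d_0=d_*(I+\omega\Theta),\qquad\|\Theta\|\le\omega^3.$$

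**The missing directions.** The matrix $E_0-\mathcal P_0E_0$ has rank at most $r$. Hence $\sum_{i\le r}\sigma_i(E_0)^2\ge e^2/20$. Since $\sum_{i\le r}1/i\lesssim1$, there is $j\le r$ with $\sigma_j(E_0)\gtrsim e/\sqrt j$.

**The duration.** Choose $L=\eta T$ between $\lambda^{C_2}\sqrt j/e$ and twice that value. The absolute constant $C_2$ is taken large enough that
$$L\,d_*\,\sigma_j(E_0)\ge100\lambda.\tag{4}$$
Then $1/e\le L\le\sqrt c$. Put $T_0=\lceil\omega^2T\rceil$, and note that $T_0\ge N$.

Call the window *slow* if (3) fails, and define
$$\zeta_t=\|\mathcal P_tE_t\|_F+\|E_t-E_0\|_F+\sqrt k.$$
The matrix $E_t-E_0$ has rank at most $2k$. In a slow window, Lemma 3(2) thus gives $\|E_t-E_0\|_F\lesssim\sqrt k$. By Cauchy–Schwarz,
$$\eta\sum_{t<T}\zeta_t\lesssim L\sqrt k\le\omega^{12}Le.\tag{5}$$

### 5.3 A Linear Recursion for the Spare Directions

For an $n\times m$ matrix $A$, let $\hat A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. Appendix B transports the orthonormal frames $U,V$ along the iterates, with $W=U\Sigma V^T$ and $\Sigma$ no longer diagonal. Suppressing the index $t$, set
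$$Z=\operatorname{diag}(U,V),\qquad P^\perp=I-ZZ^T,\qquad S=(Z^T\hat WZ)^{-1}.$$
Let $Q$ project onto the range of $\hat M$, let $|\hat M|=(\hat M^2)^{1/2}$, and define
$$\Lambda=Q+\frac\omega e|\hat M|,\qquad\Psi=\Lambda ZS.$$
The weight $\Lambda$ makes the estimates below independent of $\|M\|$.

We have $\|\Lambda^\dagger\|\le1$ and $\|\hat M\Lambda^\dagger\|\le e/\omega$. The identities
$$\hat MP^\perp=\hat EP^\perp,\qquad\hat MZS=\hat EZS+Z,\qquad Q-\Lambda^\dagger=\frac\omega e|\hat M|\Lambda^\dagger$$
give
$$\|\Psi\|\lesssim1,\qquad\|(\Lambda-Q)P^\perp\|_F+\|P^\perp(\Lambda^\dagger-Q)\|_F\lesssim\omega.$$
Also $\|P^\perp\hat M-\hat E_0\|_F=O(\zeta_t)$. Multiplying $\hat E_0$ on either side by $P^\perp$ or $Q$ thus changes it by $O(\zeta_t)$. It follows that
$$\|\Lambda P^\perp\hat M\Lambda^\dagger-\hat E_0\|_F+\|\Lambda P^\perp\Lambda\hat E_0-\hat E_0\|_F\lesssim\zeta_t+\omega e.\tag{6}$$

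Let $D$ denote the matrix, of the appropriate size, equal to $(n/N)I$ on the first block and $(m/N)I$ on the second. Put
$$K=\frac{\|E\|_F^2I+2Z^T\hat E^2Z}{2e^2}.$$

**Lemma 6** *W.h.p., for all $t\le T$,*
$$\begin{aligned}
\Psi_t-\Psi_0&=\eta\sum_{u<t}\big[\Lambda P^\perp\hat EZS^2-\Psi Z^T\hat EZS-2D\Psi KS^2-(I-D)\Psi SKS\big]_u+\Xi_t+R_t,\\
S_t-S_0&=\eta\sum_{u<t}\big[-SZ^T\hat EZS-DSKS^2-(I-D)S^2KS\big]_u+R'_t,
\end{aligned}$$
*where $\|R_t\|\lesssim L\sqrt{k/N}$ and $\|R'_t\|\lesssim\sqrt{Lk/N}$. The martingale $\Xi_t$ has increments $\rho\Phi-\mathbb E[\rho\Phi]$, with*
$$\Phi=\Lambda P^\perp\Omega ZS^2-\Psi Z^T\Omega ZS,\qquad\Omega=\widehat{\mathbf p\mathbf q^T}.$$
*For a matrix $A$ determined at time $t'$, w.h.p. over the next $T'\ge N$ steps within the window,*
$$\|(\Xi_t-\Xi_{t'})A\|\lesssim\sqrt{\eta T'\max(r,\operatorname{rank}A)/N}\;\|A\|.\tag{7}$$

**Proof** See Appendix B. ■

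Let $J\in\mathbb R^{2k\times k'}$ consist of two stacked copies of the matrix selecting the band coordinates, so that $S_0J=Jd_0$. Define reference values and state variables by
$$d_{t+1}=d_t+\eta\left((1-e^{-2})d_t-\frac{\|E_t\|_F^2}{2e^2}d_t^3\right),\qquad x_t=\Psi_tJ,\qquad\mu_t=S_tJ-Jd_t.$$
Then $\mu_0=0$.

For a power series $\varphi$, let $\|\varphi\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Applying the recursion for $d_t$ to the polynomial $d_*(1+\omega z)$ gives $d_t=\varphi_t(\Theta)$, where
$$\|\varphi_t-d_*\|_1\le\omega d_*+O(L)\le2\omega d_*,\qquad\|1/\varphi_t\|_1\lesssim1.\tag{8}$$

Write $A\equiv A'$ if $A-A'$ is a sum of $O(1)$ terms $Bx\varphi(\Theta)$ or $B\mu\varphi(\Theta)$ with $\|B\|\,\|\varphi\|_1\lesssim1/\omega$. This relation is preserved by left multiplication by matrices of norm $\lesssim1$, and by right multiplication by $d^{\pm1}$. We have
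$$\Psi J\equiv0,\qquad SJ=Jd+\mu\equiv Jd,\qquad\hat EZSJ=\hat M\Lambda^\dagger x-ZJ.\tag{9}$$
Consequently $e^{-1}\hat EZJ\equiv-e^{-1}ZJd^{-1}$. Applying this twice gives
$$KJ\equiv J\,\frac{\|E\|_F^2I+2d^{-2}}{2e^2}.$$

Now multiply the brackets of Lemma 6 by $J$. The last two terms of the first bracket are $\equiv0$. The last two terms of the second are together $\equiv-J(\|E\|_F^2d^3+2d)/(2e^2)$. For the remaining terms use (9) and
$$SZ^T\hat M=SZ^T\hat E+Z^T,\qquad\Psi Z^T\hat M\Lambda^\dagger=\Psi Z^T\hat E\Lambda^\dagger+Q-\Lambda P^\perp\Lambda^\dagger.$$
The recursion for $d_t$ cancels every term that does not contain $x$ or $\mu$. The drifts, divided by $\eta$, are therefore
$$\begin{aligned}
\operatorname{drift}(x)&\equiv(\Lambda P^\perp\hat M\Lambda^\dagger)\,x\,d+(\Lambda P^\perp\hat EZS)\,\mu-(\Psi Z^T\hat E\Lambda^\dagger)\,x,\\
\operatorname{drift}(\mu)&\equiv-(SZ^T\hat E\Lambda^\dagger)\,x.
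\end{aligned}\tag{10}$$
The first coefficient is close to $\hat E_0$, by (6). The other three contain $\hat EZ$ or its transpose, so their Frobenius norms are $\lesssim\zeta_t$.

### 5.4 Seeding the Recursion

Let the columns of $X_*$ be orthonormal eigenvectors for the $j$ largest eigenvalues of $\hat E_0$. The band is wide enough that some combinations of its columns cancel the initial state and turn the early noise into approximately $X_*$.

**Lemma 7** *There is $Y\in\mathbb R^{k'\times j}$, determined at time $T_0$, such that*
$$x_0\Theta^iY=0\ \ (0\le i<\lambda),\qquad\|Y\|\lesssim\omega^{-2}\sqrt{\frac N{Lk'}},\qquad\|\Xi_{T_0}JY-X_*\|\le1.$$
*W.h.p., if the window is slow, then $\|\hat E_0(\Xi_{T_0}JY-X_*)\|_F\lesssim\omega e$.*

**Proof** See Appendix D. ■

### 5.5 Proof of Lemma 4

Suppose that the high-probability estimates hold and that the window is slow. Form $\mathbf X_t$ and $\mathbf N_t$ by stacking, over the integers $0\le i<\lambda$, the blocks
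$$\begin{bmatrix}x_t\\\mu_t\end{bmatrix}\Theta^iY\qquad\text{and}\qquad\begin{bmatrix}\Xi_t+R_t\\R'_t\end{bmatrix}J\Theta^iY,$$
respectively. Then $\mathbf X_0=0$.

Inserting a factor $\Theta$ shifts the blocks. Inserting $\varphi(\Theta)$ is thus a left multiplication of norm at most $\|\varphi\|_1$, apart from terms containing $\Theta^i$ with $i\ge\lambda$. Since $\|\Theta\|^\lambda\le N^{-100}$, these terms contribute at most $N^{-50}$ in Frobenius norm to the drift.

By (6), (8) and (10), the rest of the drift is $(\Gamma+\Delta_t)\mathbf X_t$. Here $\Gamma$ acts as $d_*\hat E_0$ on every $x$ block and as zero on every $\mu$ block. If $\Delta_t^\mu$ denotes the columns of $\Delta_t$ that multiply $\mu$ blocks, then
$$\|\Gamma\|_F\lesssim e,\qquad\|\Delta_t\|_{(j)}\lesssim\zeta_t+\omega e,\qquad\|\Delta_t^\mu\|_{(j)}\lesssim\zeta_t.$$
The terms hidden by $\equiv$ are included, because $\sqrt j/\omega\le\sqrt k$.

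Let $\mathbf X_*$ equal $X_*$ in the first $x$ block and zero elsewhere. The sequence $\mathbf Y_t=\mathbf X_t-\mathbf N_t+\mathbf X_*$ has the form required by Lemma 5, with $\mathbf Y_0=\mathbf X_*$ and
$$F_t=(\Gamma+\Delta_t)(\mathbf N_t-\mathbf X_*)+O(N^{-50}).$$
Lemmas 6 and 7 bound the parts of $\mathbf N_t$ in spectral norm:

| Part | Bound, up to $\lesssim$ |
|---|---|
| $R'_tJ\Theta^iY$ | $\omega^{-2}\sqrt{k/k'}\le\omega^{-5}$ |
| $R_tJ\Theta^iY$ | $\omega^{-5}\sqrt L\le\omega$ |
| $\Xi_tJ\Theta^iY$, for $i\ge1$ | $\omega^{-2}\Vert\Theta\Vert\le\omega$ |
| $\Xi_tJY$, for $t<T_0$ | $\omega^{-1}$ |
| $(\Xi_t-\Xi_{T_0})JY$, for $t\ge T_0$ | $\omega^{-2}\sqrt{r/k'}\le\omega$ |

The third and fourth lines use (7) with $A=J$. The last uses it with $A=JY$ and $t'=T_0$. Together with the two residual bounds of Lemma 7, these give
$$\|F_t\|_F\lesssim\omega^{-5}\zeta_t+\begin{cases}e/\omega,&t<T_0,\\\omega e,&t\ge T_0.\end{cases}$$

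The step condition of Lemma 5 holds because $\zeta_t\lesssim e$ and $\eta e=1/(Ne)$. By (5) and $T_0\le2\omega^2T$,
$$\mathcal A\lesssim\omega eL\lesssim\omega\sqrt j.$$
Both error terms in Lemma 5 are therefore $\lesssim\omega j$. By (4),
$$\frac j2\log(1+\|\mathbf Y_T\|^2)\ge49\lambda j.$$
On the other hand, $\|x_T\|,\|\mu_T\|\lesssim1$. The bounds on $Y$ and $\mathbf N_T$ then give $\|\mathbf Y_T\|\le N^3$, so the left side is at most $4\lambda j$.

This contradiction shows that w.h.p. the window is not slow. A union bound over $t_0$ completes the proof. ■

## 6. Related Work

Shalit et al. (2012) derived LORETA and evaluated it empirically. Bonnabel (2013) proved convergence of Riemannian stochastic gradient descent to critical points under assumptions that keep the iterates in a compact set. Levin et al. (2023) showed how the lack of closedness can defeat gradient methods on low-rank matrices. Hou et al. (2020, 2021) studied randomly initialized Riemannian descent on a full least-squares objective and its avoidance of spurious points.

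Among one-example methods, Jin et al. (2016) proved linear convergence for matrix completion from a warm start, with bounds polynomial in the condition number. Zhang et al. (2022) removed the condition number from the local rate by preconditioning. De Sa et al. (2015) obtained global convergence from a random start, with dependence on an eigengap and polynomial dependence on $1/\varepsilon$. The closest analogue of our result is that of Tan and Vershynin (2023), who solved phase retrieval by online gradient steps from an arbitrary start. That problem has rank one. The use of gradient noise to create an initial overlap appears in their work.

Batch methods that store the examples can recover $M$ from $O(Nr)$ rank-one measurements, by convex programming (Cai and Zhang, 2015) or modified hard thresholding (Foucart and Subramanian, 2019). McRae (2026) studies the corresponding non-convex landscape. Corollary 2 matches this count up to logarithms while keeping only the model. For scaled gradient descent with spectral initialization and dense Gaussian measurements, Li and Huang (2026) need $O(Nr\kappa^2)$ measurements, where $\kappa$ is the condition number. Subspace iteration on batches of examples is a different route to streaming low-rank estimation (Hardt and Price, 2014).

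Several ingredients of our proof have precedents. The moving frames are a discrete form of those of Koch and Lubich (2007). The monotonicity in Lemma 5 is that of the double-bracket flow (Brockett, 1991), used as in logarithmic convexity arguments (Agmon and Nirenberg, 1967). Zhang et al. (2021) accelerate over-parametrized factorization by damping a preconditioner in proportion to the error. Lemma 3(3) shows that LORETA's own noise has a comparable effect.

## 7. Discussion

For noiseless Gaussian examples and modest over-parametrization, LORETA's small memory and update cost come with a near-optimal number of examples. Its gradient noise shrinks with the error, so a single step size serves both for escape and for final convergence.

The logarithmic exponents are large and were not optimized, so the theorem does not prescribe practical parameters. Spare rank is essential to the proof of Lemma 7, and the case $k=r$ remains open. We also do not treat label noise, non-Gaussian features or ranking losses.

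## Appendix A. Concentration

We use three published facts.

* **Hypercontractivity** (Janson, 1997). A scalar- or vector-valued Gaussian polynomial of degree $d$ satisfies $\|f\|_{L^w}\le(w-1)^{d/2}\|f\|_{L^2}$ for $w\ge2$. For bounded degree, it is thus w.h.p. within $\lambda^{O(1)}$ standard deviations of its mean. We call a step *typical* if this holds for each of the boundedly many polynomials used below.
* **Small values** (Carbery and Wright, 2001). A nonzero scalar quadratic Gaussian polynomial satisfies $\Pr(|f|\le u\|f\|_{L^2})=O(\sqrt u)$.
* **Matrix Freedman inequality** (Tropp, 2011). Suppose a $d_1\times d_2$ martingale starts at zero, has increments of norm at most $b$, and has both predictable quadratic variations of norm at most $v$. Its norm ever reaches $u$ with probability at most $(d_1+d_2)\exp(-u^2/(2v+2bu/3))$.

The first two facts and Cauchy–Schwarz imply that, for quadratic $f$ and vector-valued quadratic $g$,
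$$\mathbb E[f^2\|g\|^2]\ge\gamma_0\,\mathbb Ef^2\;\mathbb E\|g\|^2,\tag{11}$$
where $\gamma_0>0$ is absolute. Indeed, for a small constant $u$, the event $|f|\le u\|f\|_{L^2}$ carries at most half of $\mathbb E\|g\|^2$.

Call a vector *regular* if, given the past, it is a linear function of $(\mathbf p_t,\mathbf q_t)$ whose covariance has norm $\lesssim1$.

**Lemma 8** *Consider $T\le N^2$ steps and matrices of dimensions at most $N$.*

1. *Suppose martingale increments $B_t$ are conditionally polynomials of bounded degree, with $\|\mathbb EB_tB_t^T\|,\|\mathbb EB_t^TB_t\|\le v$. Then w.h.p. all partial sums have norm $\lesssim\sqrt{(T+N)v}$.*
2. *Suppose $\mathbf x_t,\mathbf y_t$ are regular. Then w.h.p., simultaneously for all scalars $\epsilon_t$,*
$$\Big\|\sum_t\epsilon_t\mathbf x_t\mathbf y_t^T\Big\|\lesssim(T+N)\max_t|\epsilon_t|.$$

**Proof** Since $\mathbb E\|B_t\|_F^2\le Nv$, hypercontractivity lets us truncate at $\lambda^{O(1)}\sqrt{Nv}$ with a negligible change of mean. Freedman's inequality gives the first part. Apply that part to the centered matrices $\mathbf x_t\mathbf x_t^T$ and $\mathbf y_t\mathbf y_t^T$, with $v\lesssim N$. Cauchy–Schwarz then gives the second. ■

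We mostly apply the first part to centered versions of $f\mathbf x\mathbf y^T$, where $f$ is a scalar polynomial and $\mathbf x,\mathbf y$ are regular vectors in subspaces of dimension at most $d$. Hölder's inequality then gives
$$v\lesssim d\,\mathbb Ef^2.\tag{12}$$

## Appendix B. One Step of LORETA and Proof of Lemma 6

Write $W=U\Sigma V^T$ with orthonormal frames, and put
$$\mathbf a=U^T\mathbf p,\qquad\mathbf b=V^T\mathbf q,\qquad\mathbf g=\Sigma^{-T}\mathbf b,\qquad\mathbf h=\Sigma^{-1}\mathbf a.$$
Expanding (1) gives
$$W'-W=\rho_1\mathbf p_\parallel\mathbf q_\parallel^T+\rho_2(\mathbf p_\perp\mathbf q_\parallel^T+\mathbf p_\parallel\mathbf q_\perp^T)+\rho s\left(1-\tfrac s2\right)^2\mathbf p_\perp\mathbf q_\perp^T,\tag{13}$$
where $\rho_1=\rho(1-s^2/8+s^3/64)$ and $\rho_2=\rho(1-3s^2/8+s^3/16)$.

For $|s|\le1/2$, set $\vartheta=1+s/2-s^2/8$, $\rho'=\rho_2/\vartheta^2$ and $\rho''=\rho_1/\vartheta^2$. Both $\rho'$ and $\rho''$ equal $\rho(1+O(s))$, and
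$$\begin{gathered}
W'=(U+\rho'\mathbf p_\perp\mathbf g^T)(\Sigma+\rho_1\mathbf a\mathbf b^T)(V+\rho'\mathbf q_\perp\mathbf h^T)^T,\\
(\Sigma+\rho_1\mathbf a\mathbf b^T)^{-1}=\Sigma^{-1}-\rho''\mathbf h\mathbf g^T.
\end{gathered}$$
In particular, $W'$ has rank $k$. Define the new left frame by
$$U'=(U+\rho'\mathbf p_\perp\mathbf g^T)N_U,\qquad N_U=(I+\rho'^2\|\mathbf p_\perp\|^2\mathbf g\mathbf g^T)^{-1/2}=I-\nu_U\mathbf g\mathbf g^T,$$
and define $V'$ and $N_V=I-\nu_V\mathbf h\mathbf h^T$ likewise. Then
$$\begin{aligned}
\Sigma'^{-1}&=N_V(\Sigma^{-1}-\rho''\mathbf h\mathbf g^T)N_U,\\
W'V'&=\big(WV+(\rho_1\mathbf p_\parallel+\rho_2\mathbf p_\perp)\mathbf b^T\big)N_V^{-1}.
\end{aligned}\tag{14}$$
On a typical step with $\|E\|_F\le2e$,
$$|\rho|\lesssim\sqrt{\eta/N},\qquad|s|\lesssim\frac{\sqrt{\eta k/N}}{\sigma_k(W)}\le\frac1{N\sigma_k(W)}.\tag{15}$$

**Proof of Lemma 6** Here $\|S\|\le1/\gamma$. On a typical step, $|\nu_U|\lesssim\eta\le\sqrt{\eta/N}$ and
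$$|\nu_U-\rho^2n/2|\lesssim\rho^2(k+\sqrt N)+\eta/N\lesssim\eta\sqrt{k/N}.$$
The same holds for $\nu_V$, with $m$ in place of $n$. Also $|\rho'-\rho|$ and $|\rho''-\rho|$ are $\lesssim\eta\sqrt{k/N}$.

Multiply out the formulas for $S'$ and $\Lambda Z'S'$. With $H=\frac12\rho^2\operatorname{diag}(n\mathbf g\mathbf g^T,m\mathbf h\mathbf h^T)$, we obtain
$$\begin{aligned}
S'-S&=-\rho SZ^T\Omega ZS-HS-SH+\text{remainder},\\
\Psi'-\Psi&=\rho\Phi-2\Lambda ZHS-\Psi H+\text{remainder}.
\end{aligned}$$
Each right side is a sum of $O(1)$ scalar multiples of outer products of regular vectors. The potentially large matrix $\Lambda Z$ causes no exception, since $\Lambda Z(\mathbf g;0)=\Psi(0;\mathbf b)$ and $\Lambda Z(0;\mathbf h)=\Psi(\mathbf a;0)$.

A product of two rank-one corrections has a scalar coefficient $\lesssim(\eta/N)k$. Each further correction multiplies this by $\lesssim k\sqrt{\eta/N}\le1$. All remainder coefficients are therefore $\lesssim\eta\sqrt{k/N}$. By Lemma 8(2), the remainders sum to $\lesssim L\sqrt{k/N}$.

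Gaussian moment identities give
$$\mathbb E[\rho\Omega]=\eta\hat E,\qquad\mathbb E[\rho^2\mathbf q\mathbf q^T]=\eta^2(\|E\|_F^2I+2E^TE),$$
and the analogous identity for $\mathbf p$. Hence $\mathbb EH=\eta DSKS$. Since $\Lambda ZD=D\Lambda Z$ and $SD=(I-D)S$, these means produce the stated drifts.

By Lemma 8(1) and (12), the centered terms containing $H$ sum to $\lesssim\sqrt{L\eta k}\le L\sqrt{k/N}$. The centered first term of $S'-S$ sums to $\lesssim\sqrt{Lk/N}$. Finally, the left vectors in $\Phi$ lie in the range of $Q$, whose dimension is at most $2r$. This gives (7). ■

## Appendix C. Proof of Lemma 3

Stop the process when a step is atypical, when $\|E_t\|_F\notin[e/4,2e]$, or when $\sigma_k(W_t)<N^{-1/4}$. Atypical steps have negligible probability. The estimates below include the iterate produced by the last typical step, and show that w.h.p. the other two stopping conditions never occur. Before stopping, (15) gives $|s|\lesssim N^{-3/4}$.

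**Part 1.** By (13),
$$\|W'-W\|_F^2\lesssim\eta k,\qquad\big|\langle E,\,W'-W-\rho\mathcal P_W(\mathbf p\mathbf q^T)\rangle\big|\lesssim|\rho s|e\lesssim\eta k.$$
The variable $\rho\langle E,\mathcal P_W(\mathbf p\mathbf q^T)\rangle$ has mean $\eta\|\mathcal P_WE\|_F^2$ and variance $O(\eta^2e^4)$. Its accumulated fluctuation is $\lesssim\sqrt\eta\,e^2\le k$. This proves the displayed estimate, and hence $\|E_t\|_F<2e$.

Put $\phi_t=e^2-2\eta\sum_{u<t}\|\mathcal P_uE_u\|_F^2$. Then $\phi_{t+1}\ge(1-2\eta)\phi_t-2\eta\lambda^{C_1}k$. Since $k=ce^2$, it follows that $\|E_t\|_F^2\ge e^2/9$.

**Part 2.** The centered terms $\rho\mathcal P_W(\mathbf p\mathbf q^T)$ have $v\lesssim\eta$. The remaining terms in (13) have coefficients $O(|\rho s|)\lesssim\eta$. Both parts of Lemma 8 now give the claim.

In particular, for $\eta t\le1/(8\lambda e)$ the model moves by at most $1/(2\lambda)$ in spectral norm. During this initial period $\sigma_k(W_t)\ge1/(2\lambda)$.

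**Part 3.** Transposing if necessary, assume $n\ge m$. Let $O$ project onto the orthogonal complement of the column space of $M$. Define
$$A=OWV,\qquad G=A^TA+N^{-1/2}I,\qquad f=\operatorname{tr}G^{-w},\qquad w=\lceil2\lambda^2\rceil.$$
The target exerts no mean force on $A$, because $OEV=-A$.

In (14), the factor $N_V^{-1}$ can only increase singular values, so we may discard it when bounding $f'$ from above. Write $\rho_1\mathbf p_\parallel+\rho_2\mathbf p_\perp=\rho\bar{\mathbf p}$. Typically $\|O\bar{\mathbf p}\|^2\ge N/4$. The updated regularized Gram matrix is therefore at least $G^{1/2}(I+B)G^{1/2}$, where
$$B=\rho(\mathbf x\mathbf y^T+\mathbf y\mathbf x^T)+\tfrac14\rho^2N\mathbf y\mathbf y^T,\qquad\mathbf x=G^{-1/2}A^T\bar{\mathbf p},\qquad\mathbf y=G^{-1/2}\mathbf b.$$
We have $\|B\|\lesssim N^{-1/4}$. The Lieb–Thirring inequality $\operatorname{tr}(XYX)^w\le\operatorname{tr}(X^wY^wX^w)$ for positive definite $X,Y$ (see Bhatia, 1997) gives
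$$f'\le\operatorname{tr}\big(G^{-w}(I+B)^{-w}\big)\le\operatorname{tr}\big(G^{-w}(I-wB+2w^2B^2)\big).\tag{16}$$

Take expectations restricted to typical steps. Replacing $\bar{\mathbf p}$ by $\mathbf p$ changes $\mathbb EB$ in norm by $\lesssim\sup|\rho s^2|\,N^{1/4}\lesssim\eta N^{-3/4}$. After that replacement, removing the restriction has a negligible effect. The moment identities of Appendix B thus yield
$$\mathbb EB\succeq-3\eta I+\frac\eta{64}G^{-1}.$$
Typically $\|\mathbf x\|^2\lesssim k$ and $\|\mathbf y\|^2\lesssim\operatorname{tr}G^{-1}$. Hence
$$\mathbb EB^2\preceq\lambda^{O(1)}\eta\left(\frac{(\operatorname{tr}G^{-1})I+kG^{-1}}N+N^{-1/2}G^{-1}\right).$$
Since $\operatorname{tr}G^{-1}\operatorname{tr}G^{-w}\le k\operatorname{tr}G^{-w-1}$, the quadratic term in (16) is absorbed by half of the negative linear term. Also $\operatorname{tr}G^{-w-1}\ge f^{1+1/w}/2$. Therefore
$$\mathbb Ef'\le(1+3w\eta)f-\frac{w\eta}{256}f^{1+1/w}.$$

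Set $f_t=0$ after stopping, and let $u_t=(\mathbb Ef_t)^{-1/w}$, now with the unconditional expectation. Jensen's inequality and $(1+wz)^{-1/w}\ge1-z$ give
$$u_{t+1}\ge(1-3\eta)u_t+\eta/256.$$
Thus $u_t\ge\gamma_1\eta t$ throughout the epoch, for an absolute $\gamma_1>0$. By Markov's inequality, except with probability $2^{-w}$ at each time up to stopping,
$$\sigma_k(W_t)^2\ge\sigma_k(A_t)^2\ge\gamma_1\eta t/2-N^{-1/2}.$$
Since $e\le c^{3/2}\sqrt N$, this exceeds $N^{-1/2}$ once $\eta t\ge1/(8\lambda e)$. Part 2 covers the earlier times. For $\eta t\ge1/2$, the bound is at least $\gamma_1/8$. ■

## Appendix D. Proof of Lemma 7

Let $\Pi$ project onto the common kernel of the matrices $x_0\Theta^i$, $0\le i<\lambda$. Its codimension is at most $2r\lceil\lambda\rceil\le k'/2$. Put
$$B_t=\Xi_tJ\Pi,\qquad B=B_{T_0},\qquad\beta^2=\frac{\eta T_0k'}N,\qquad\bar P=\frac1{T_0}\sum_{t<T_0}\Lambda P_t^\perp\Lambda.$$
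We first show that there is an absolute $C_3$ such that, w.h.p., in a slow window,
$$G:=\lambda^{C_3}\beta^{-2}BB^T\succeq\bar P-\omega^2I.\tag{17}$$

**Predictable variation.** In a slow window, Lemma 6 and (5) give
$$\|S_t-S_0\|_F\lesssim\sqrt{Lk}\le\omega^3\sqrt{k'}.$$
Since $S_0^2J\Pi=Jd_0^2\Pi$, each of the two blocks of $S_t^2J\Pi$ has squared Frobenius norm $\gtrsim k'$.

For a fixed vector $\mathbf z$, the row $\mathbf z^T\Phi J\Pi$ is a sum of bilinear forms in $(\mathbf p_\perp,\mathbf b)$, $(\mathbf a,\mathbf q_\perp)$ and $(\mathbf a,\mathbf b)$. These are orthogonal in $L^2$. Keeping the first two gives
$$\mathbb E\|\mathbf z^T\Phi J\Pi\|^2\gtrsim k'\|P^\perp\Lambda\mathbf z\|^2.$$
Apply (11), using $\mathbb E\rho^2\ge\eta/(16N)$, and note that $\|\mathbb E[\rho\Phi]\|^2\lesssim\eta/N$. The predictable variation of $B$ then satisfies
$$\mathcal V:=\sum_{t<T_0}\mathbb E\big[(B_{t+1}-B_t)(B_{t+1}-B_t)^T\big]\succeq\beta^2\left(\lambda^{-O(1)}\bar P-\frac{\lambda^{O(1)}}{k'}I\right).$$

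**Fluctuation.** This estimate does not use slowness. By (7), we may stop if the bound $\|B_t\|\lesssim\beta$ fails. The matrix $BB^T-\mathcal V$ is the final value of a martingale with two kinds of terms.

* Terms linear in $\rho\Phi$ have a predictable coefficient of norm $\lesssim\beta$ and rank at most $2r$. For them, (12) gives $v\lesssim\beta^2r\eta/N$.
* Terms quadratic in $\rho\Phi$ have $v\lesssim r(\eta k'/N)^2$.

As $T_0\ge N$, Lemma 8 gives
$$\|BB^T-\mathcal V\|\lesssim\beta^2\sqrt{r/k'}\le\omega^9\beta^2.$$
This proves (17).

**Construction.** Whether or not the window is slow, define
$$Y=\lambda^{C_3}\beta^{-2}B^T(G+2\omega^2I)^{-1}X_*.$$
Then $\Pi Y=Y$ and $\|Y\|\lesssim1/(\omega\beta)$, which gives the first two assertions. The residual is
$$\Xi_{T_0}JY-X_*=-2\omega^2(G+2\omega^2I)^{-1}X_*,$$
and has norm at most one.

In a slow window, (5) and (6) give $\|(I-\bar P)\hat E_0\|_F\lesssim\omega e$. Using (17) and $\|\bar P\|\lesssim1$, we conclude that
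$$\begin{aligned}
\|\hat E_0(\Xi_{T_0}JY-X_*)\|_F^2&\le2\omega^2\operatorname{tr}\big(\hat E_0(\bar P+\omega^2I)^{-1}\hat E_0\big)\\
&\le4\omega^2\operatorname{tr}(\hat E_0\bar P\hat E_0)+4\|(I-\bar P)\hat E_0\|_F^2\lesssim\omega^2e^2.\qquad■
\end{aligned}$$
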